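# The Possible Minimal Retentive Sets of the Tournament Equilibrium Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ denote the tournament equilibrium set. A tournament is *$\tau$-retentive* if it is induced by a minimal $\tau$-retentive set of some tournament. Yang asked which tournaments are $\tau$-retentive, and which of them can occur together in one tournament. We answer both questions by a necessary and sufficient condition that involves only the given vertices. In particular, both questions are decidable. We also prove that every tournament without a Condorcet winner is contained in a tournament that has the same minimal $\tau$-retentive sets and exactly one more. This refutes two conjectures of Yang, and we observe that his third conjecture fails on 14 vertices. Finally, we show that a tournament of size $n$ can have $\lfloor n/12\rfloor$ minimal $\tau$-retentive sets, and that all but finitely many pairs of positive integers outside $\{1,2,4\}$ are the sizes of two minimal $\tau$-retentive sets of one tournament.

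## 1. Introduction

When a group compares alternatives by majority vote and there are no ties, the outcome is a tournament. An alternative that beats all others, a *Condorcet winner*, is the natural choice, but it need not exist. Tournament solutions select a set of winners in every case. One of the best known is the *tournament equilibrium set* $\tau$ of Schwartz [10]. A nonempty set of alternatives is *$\tau$-retentive* if, for each of its members $v$, it contains everything that $\tau$ selects among the alternatives beating $v$. The set $\tau(T)$ is the union of the minimal $\tau$-retentive sets of $T$.

Schwartz conjectured that every tournament has only one minimal $\tau$-retentive set. Brandt et al. [2] disproved this by the probabilistic method, and Brandt and Seedig [4] found a tournament of size 24 with two such sets. On the positive side, the conjecture was verified up to size 12 by Brandt et al. [3] and up to size 14 by Yang [11]. It also holds in several infinite classes [9, 11]. Most recently, Dickey and Terzoglou [5] proved it for tournaments having a vertex of indegree at most four, and showed that membership in $\tau$ is PSPACE-complete.

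Yang [11] asked what minimal $\tau$-retentive sets look like. He called $H$ a *$\tau$-retentive tournament* if some tournament has a minimal $\tau$-retentive set inducing $H$. He called a tournament *$(H_1,H_2)$-$\tau$-retentive* if it has two such sets inducing $H_1$ and $H_2$. He determined the $\tau$-retentive tournaments of size at most 7 and excluded many small pairs $(H_1,H_2)$. The difficulty in general is that the surrounding tournament may be arbitrarily large, and its unchosen vertices affect $\tau$ at every level of the recursion. So it is not even clear that the two questions are decidable.

First, we answer both questions for all sizes. A *scheme* is a family of transitive subtournaments satisfying three conditions, stated at the start of Section 3. They refer neither to $\tau$ nor to a surrounding tournament. We prove that sets $R_1,\dots,R_k$ of a tournament $U$ are minimal $\tau$-retentive sets of some tournament containing $U$ if and only if they are the components of a scheme of $U$ (Theorem 1). When this holds, the larger tournament can be chosen to have no other minimal $\tau$-retentive set. Moreover, tournaments $H_1,\dots,H_k$ occur together if and only if they have spanning schemes that are compatible in pairs (Theorem 2).

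Second, we show that Schwartz's Conjecture can fail by a linear margin. The largest number of minimal $\tau$-retentive sets in a tournament of size $n$ lies between $\lfloor n/12\rfloor$ and $\lceil n/8\rceil$ (Theorem 3). The upper bound follows from [11]. We know of no earlier example with more than two such sets.

Third, we ask which minimal $\tau$-retentive sets exclude all others. A Condorcet winner does. Yang conjectured that a minimal $\tau$-retentive set of size 3 does too, and more generally that every directed cycle of the directed domination graph does. We prove that only a Condorcet winner does: every tournament without one can be extended so that it keeps its minimal $\tau$-retentive sets and gains exactly one (Theorem 4). Yang also asked which pairs of sizes occur for two minimal $\tau$-retentive sets, listing $(12,12)$ as the only known pair. We settle this up to finitely many pairs (Theorem 5).

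Our constructions start from the 12-vertex tournament of Brandt and Seedig [4] and their way of joining two copies of it; see also [1]. The obstruction coming from cycles of captains is Yang's [11]. Transitive sets without a common inneighbor already play a role in [2, 10], and auxiliary vertices that hide part of an inneighborhood from $\tau$ are used in [5]. The main new tool is a recursive construction (Lemma 11) that creates a new minimal $\tau$-retentive set and destroys the unwanted ones, while no new vertex dominates a prescribed forbidden set.

## 2. Preliminaries

**Tournament.** A tournament is a finite set with an asymmetric and complete relation $\succ$. We identify a set of vertices with the subtournament that it induces. We write $X\succ Y$, and say that $X$ *dominates* $Y$, if $x\succ y$ for all $x\in X$ and $y\in Y$. The sets of inneighbors and outneighbors of $v$ in $T$ are $N^-_T(v)$ and $N^+_T(v)$. For a set $Q$, we write $N_T^-(Q)$ for the set of vertices that dominate $Q$, so $N^-_T(\emptyset)=T$. A *source*, or Condorcet winner, is a vertex without inneighbors.

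**Tournament Equilibrium Set.** Put $\tau(\emptyset)=\emptyset$. A nonempty set $R\subseteq T$ is *$\tau$-retentive*, or simply *retentive*, if $\tau(N_T^-(v))\subseteq R$ for all $v\in R$. The set $\tau(T)$ is the union of the minimal retentive sets of $T$.

Let $D(T)$ be the digraph with an arc from each $v$ to every vertex of $\tau(N^-_T(v))$. The minimal retentive sets are the strong components of $D(T)$ that no arc leaves [8]. Hence they are pairwise disjoint, and a retentive set that meets one of them contains it.

**$\tau$-Retentive Tournament.** A tournament is *$(H_1,\dots,H_k)$-$\tau$-retentive* if it has distinct minimal retentive sets isomorphic to $H_1,\dots,H_k$. A tournament $H$ is *$\tau$-retentive* if it is isomorphic to a minimal retentive set of some tournament.

**Domination Graph.** An arc $u\succ v$ is a *captain arc*, and $u$ is the *captain* of $v$, if no vertex dominates both $u$ and $v$. The captain arcs form the *directed domination graph*, whose underlying graph is the *domination graph*. A *captain cycle* is a directed cycle of captain arcs.

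**Lemma 1** ([6]). *The domination graph of a tournament is a spiked odd cycle, possibly with isolated vertices, or a forest of caterpillars. In particular, it has at most one cycle.*

The next two lemmas are known in substance (see [5, 10] and [7], respectively). We include their short proofs.

**Lemma 2.** *Let $R$ be a retentive set of $T$ and let $w\notin R$.*

*(1) The vertex $w$ has an inneighbor in $R$.*

*(2) If $T$ has no source, then $w$ has two inneighbors in $R$.*

*Proof.* (1) We use induction on $|T|$. Take $r\in R$, and assume $w\succ r$, as otherwise we are done. Then $\tau(N^-_T(r))\subseteq R$ is a retentive set of $N_T^-(r)$ avoiding $w$, so it contains an inneighbor of $w$.

(2) Let $r\in R$ dominate $w$, and take $y\in\tau(N_T^-(r))\subseteq R$. If $y\succ w$, we are done. Otherwise $\tau(N^-_T(y))\subseteq R$ contains an inneighbor of $w$ by (1). This inneighbor is not $r$, since $y\succ r$. ∎

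We use the following consequences freely.

- Every retentive set meets every nonempty set of the form $N^-_T(w)$.
- If $X\neq\emptyset$ and $X\succ Y$, then $\tau(X\cup Y)=\tau(X)$.
- If $u$ is the captain of $v$, then $\tau(N_T^-(v))=\{u\}$. Hence a captain cycle is a minimal retentive set.

**Lemma 3.** *Let $T'$ arise from $T$ by replacing a vertex $v$ with a nonempty tournament $J$, whose vertices inherit the arcs of $v$. For $X\subseteq T$, let $\widehat X$ be $X$ with $v$, if present, replaced by $\tau(J)$. Then $\tau(T')=\widehat{\tau(T)}$. If $T$ has no source, the minimal retentive sets of $T'$ are the sets $\widehat R$, where $R$ is a minimal retentive set of $T$.*

*Proof.* We use induction on $|T|$. If $T$ has a source, the second consequence above applies. Otherwise $\tau(N^-_{T'}(j))=\tau(N^-_T(v))$ for $j\in J$, and by induction $\tau(N^-_{T'}(u))=\widehat{\tau(N^-_T(u))}$ for $u\notin J$. So $D(T')$ arises from $D(T)$ by replacing $v$ with the twins $\tau(J)$ and adding vertices that have outgoing arcs but no incoming arcs. Each minimal retentive set of $T$ has more than one vertex, and the claim follows. ∎

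## 3. $\tau$-Retentive Tournaments

This section answers the following question.

*"Which subsets of a tournament can be the minimal retentive sets of a larger tournament?"*

A *chain* of a nonempty tournament $U$ is a sequence $Q=(v_1,\dots,v_m)$, $m\ge 0$, with $v_j\succ v_i$ whenever $i<j$. We also treat $Q$ as a set. We write $Qv$ and $vQ$ for $Q$ with $v$ appended and prepended.

Let $\mathcal S$ be a set of chains that contains the empty chain and is closed under taking initial segments. For $Q\in \mathcal S$ put $\mathcal S(Q)=\{v: Qv\in\mathcal S\}$, and call $Q$ *terminal* if $\mathcal S(Q)=\emptyset$. We call $\mathcal S$ a *scheme* of $U$ if the following hold for every $Q\in\mathcal S$.

**(S1)** If $Q$ is terminal, then no vertex of $U$ dominates $Q$.

**(S2)** $\mathcal S(Qv)\subseteq \mathcal S(Q)$ for all $v\in \mathcal S(Q)$. Moreover, the digraph $D_Q$ on $\mathcal S(Q)$ with arcs from each $v$ to all of $\mathcal S(Qv)$ is a disjoint union of strongly connected digraphs.

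**(S3)** Let $C$ be a directed cycle in $N^-_U(Q)$ such that $Q\cup\{c,c'\}$ contains a terminal chain for every arc $c\succ c'$ of $C$. Then $C\subseteq \mathcal S(Q)$.

The *components* of $\mathcal S$ are the strong components of $D_\emptyset$. The scheme is *spanning* if its only component is $U$.

For example, let $a\succ b\succ c\succ a$ in $U$. The chains $(b,a),(c,b),(a,c)$ and their initial segments form a scheme exactly when no vertex dominates two of $a,b,c$. This is Yang's criterion for minimal retentive sets of size 3.

**Lemma 4.** *Let $R_1,\dots,R_k$, $k\geq 1$, be distinct minimal retentive sets of $T$, and let $U\subseteq T$ contain them. Then $U$ has a scheme with components $R_1,\dots,R_k$.*

*Proof.* Define $\mathcal S$ by $\mathcal S(\emptyset)=R_1\cup\dots\cup R_k$ and $\mathcal S(Q)=\tau(N^-_T(Q))$ for nonempty $Q\in\mathcal S$. Each $\mathcal S(Q)$ is a union of minimal retentive sets of $N^-_T(Q)$. This gives (S2) and shows that all chains of $\mathcal S$ lie in $U$. A terminal chain $Q$ has $N^-_T(Q)=\emptyset$, which gives (S1).

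A cycle $C$ as in (S3) is therefore a captain cycle of $N^-_T(Q)$, and so a minimal retentive set of it. This gives (S3) for $Q\ne\emptyset$. If $Q=\emptyset$, then $C$ contains a terminal chain, so it meets, and hence equals, some $R_i$. ∎

The rest of the section proves the converse. We must add vertices that destroy all unwanted retentive sets, at every level of the recursion, without dominating a terminal chain. We first set up a language for such restrictions.

**Frames.** A *frame* is a pair $F=(V,K)$, where $V$ is a possibly empty tournament and $K$ is a family of subsets of $V$. We require that $K$ is closed under taking subsets and contains $\emptyset$ and every $N^+_V(v)$. An *extension* of $F$ is a tournament $T\supseteq V$ with $N^+_T(w)\cap V\in K$ for all $w\in T$.

We say that $F$ *enforces* a property $\Pi$ if $F$ has an extension $V\cup E$ such that every extension $T=V\cup E\cup W$ of $F$ with $E\succ W$ has $\Pi$. Here the unions are disjoint and $T$ contains the tournament $V\cup E$. The set $W$ may be empty, so some extension has $\Pi$.

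The *restriction* of $F$ to $V'\subseteq V$, and the *link* of $F$ at a vertex $v$ with $\{v\}\in K$, are the frames
$$F|V'=(V',\{S\in K:S\subseteq V'\}),\qquad F_v=(N^-_V(v),\{S\subseteq N_V^-(v): S\cup\{v\}\in K\}).$$

**Lemma 5.** *Let $F=(V,K)$ be a frame, $V'\subseteq V$ and $Y=V\setminus V'$.*

*(1) If $F$ enforces $\Pi$, then so does $F|V'$.*

*(2) If $F|V'$ enforces $\Pi$, and $S\cup Y\in K$ for every $S\in K$ with $S\subseteq V'$, then $F$ enforces $\Pi$.*

*Proof.* (1) If $E$ works for $F$, then $Y\cup E$ works for $F|V'$. Indeed, a vertex dominated by $Y$ has the same outneighbors in $V$ as in $V'$.

(2) Take a set $E$ that works for $F|V'$, and put $E\succ Y$. By the hypothesis, $V\cup E$ is an extension of $F$. An extension $V\cup E\cup W$ of $F$ with $E\succ W$ is an extension of $F|V'$ with $E\succ Y\cup W$, so it has $\Pi$. ∎

The next lemma lets us control many inneighborhoods at once.

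**Lemma 6.** *Let $F=(V,K)$ be a frame with $V\neq\emptyset$, and let $V_0\subseteq V$. Suppose that for each $v\in V_0$ we have $\{v\}\in K$ and $F_v$ enforces $\Pi_v$. Then $F$ enforces the following property of $T$: every retentive set meets $V$, and $N^-_T(v)$ has $\Pi_v$ for all $v\in V_0$.*

*Proof.* Take disjoint sets $E_v$ that work for the links. This fixes the arcs inside $N^-_V(v)\cup E_v$. Put $E_v\succ v$ and $N^+_V(v)\succ E_v$, and put $E_v\succ E_w$ whenever $v\succ w$. Add a vertex $h$ that is dominated by $V$ and dominates every $E_v$. Let $E=\{h\}\cup\bigcup_v E_v$. By the definition of links, $V\cup E$ is an extension of $F$.

Let $T=V\cup E\cup W$ be an extension with $E\succ W$. Since $N^-_T(h)=V$, every retentive set meets $V$. Let $v\in V_0$. Then $N_T^-(v)$ is an extension of $F_v$ containing $N_V^-(v)\cup E_v$. Each of its other vertices lies in $W$ or in a set $E_w$ with $v\succ w$, and so is dominated by $E_v$. Hence $N^-_T(v)$ has $\Pi_v$. ∎

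**Palettes and Gadgets.** A frame $(U,K)$ is *free* if $K$ contains all singletons. An arc $u\succ v$ is *tight* if $\{u,v\}\notin K$, and a *tight cycle* is a directed cycle of tight arcs. A tight arc is a captain arc in every extension, and in every subtournament of an extension that contains both its ends.

A *palette* of $(U,K)$ is a sequence $(P_1,\dots,P_p)$, $p\ge1$, of pairwise disjoint, possibly empty, members of $K$ with union $U$, such that every $P_i$ meets every tight cycle.

**Lemma 7.** *Every free frame $(U,K)$ has a palette.*

*Proof.* If there is no tight cycle, take the singletons, or one empty part if $U=\emptyset$. Otherwise the tight cycle $C$ is unique by Lemma 1. No vertex dominates both ends of a tight arc, so each vertex has an inneighbor on $C$. Assign each vertex to such an inneighbor, choosing the predecessor for the vertices of $C$. The set assigned to $c\in C$ lies in $N^+_U(c)\in K$ and contains the successor of $c$. ∎

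A *split tournament* is a tournament $A$ partitioned into two nonempty *halves* $A^+$ and $A^-$. A *split frame* is a frame $(A,L)$ on a split tournament with $A^+,A^-\in L$. To *interlock* disjoint split tournaments $A$ and $X$ is to put
$$A^+\succ X^+\succ A^-\succ X^-\succ A^+,$$
as in [4]. Each vertex of either tournament then dominates one half of the other and is dominated by its other half. For families $K$ and $L$ on disjoint sets $U$ and $A$, put
$$K\otimes L=\{S\subseteq U\cup A: S\cap U\in K,\ S\cap A\in L\}.$$

Let $(P_1,\dots,P_p)$ be a palette of $(U,K)$. Consider a split frame $(A,L)$ whose vertices are colored with $1,\dots,p$, all colors being used. Join it to $U$ so that a vertex of color $i$ dominates $P_i$ and is dominated by $U\setminus P_i$. We call $(A,L)$ a *gadget* for the palette if the following hold.

**(G1)** $N^+(u)\cap A\in L$ for all $u\in U$, so that $(U\cup A,K\otimes L)$ is a frame.

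**(G2)** This frame enforces that $A$ is a minimal retentive set, and that every other minimal retentive set is a tight cycle of $(U,K)$.

If $(U,K)$ has no tight cycle, (G2) gives $\tau(T)=A$. We shall prove that gadgets always exist.

For one color we use the tournament $B$ on $\{1,\dots,12\}$ of Brandt and Seedig [4], with halves $\{1,\dots,6\}$ and $\{7,\dots,12\}$. It is given in Table 1, where $N^-_B(b)=\Delta_b\cup Y_b$.

| $b$ | $\Delta_b$ | $Y_b$ | $b$ | $\Delta_b$ | $Y_b$ |
|---|---|---|---|---|---|
| 1 | 4, 8, 12 | 5, 6, 9 | 7 | 1, 5, 11 | 6, 12 |
| 2 | 6, 10, 12 | 1, 7 | 8 | 3, 6, 12 | 2, 7 |
| 3 | 6, 7, 9 | 1, 2, 10 | 9 | 2, 5, 7 | 4, 8 |
| 4 | 2, 7, 11 | 3, 8 | 10 | 4, 6, 7 | 1, 8, 9 |
| 5 | 2, 8, 10 | 3, 4, 11 | 11 | 1, 2, 8 | 3, 9, 10 |
| 6 | 4, 9, 11 | 5, 12 | 12 | 3, 4, 9 | 5, 10, 11 |

*Table 1: The tournament $B$.*

The following facts can be read from the table, for every $b$.

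**(B1)** $\Delta_b$ is a directed triangle, and no vertex of $Y_b$ dominates two of its vertices.

**(B2)** Exactly one vertex of $\Delta_b$ lies in the same half as $b$.

**(B3)** $|Y_b|\le 3$, and $|Y_b\cap\Delta_y|\le1$ for all $y\in Y_b$.

**(B4)** In the cyclic sequence $1,8,12,3,9,5,2,10,6,4,7,11$, the successor of $b$ lies in $\Delta_b$.

**Lemma 8.** *Every palette with one part has a gadget.*

*Proof.* Let $L=\{S\subseteq B: |S\cap\Delta_b|\le1\text{ for all }b\in S\}$. By (B1) and (B2), $(B,L)$ is a split frame.

We claim that its link at $b$ enforces $\tau(T)=\Delta_b$. By (B3), and since $b\notin\Delta_y$ for $y\in Y_b$, we have $\{b\}\cup Y_b\in L$. So we may add a vertex $h$ with $\Delta_b\succ h\succ Y_b$. The triangle $\Delta_b$ is a tight cycle of the link, and hence a minimal retentive set of every extension. If $h$ dominates all further vertices, then $N^-_T(h)=\Delta_b$, so every retentive set meets $\Delta_b$. This proves the claim.

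By Lemma 6 and (B4), $(B,L)$ enforces that $B$ is the only minimal retentive set. Now let $(U,K)$ have a palette with one part, so that $U\in K$. Put $B\succ U$. Then (G1) is trivial, and (G2) follows from Lemma 5(2) with $Y=U$. ∎

To add a color, we place above each vertex a gadget for the other colors. The next lemma does this with finitely many copies.

**Lemma 9.** *Let $G_1,\dots,G_p$ be split tournaments whose vertices have colors in $\{1,\dots,p\}$. There is a tournament $Z$, partitioned into colored copies of these split tournaments, with the following properties. To each $z\in Z$, of color $j$ say, is assigned one of the copies of $G_j$, denoted $G(z)$, and*

*(1) $G(z)\succ z$;*

*(2) if $w\succ z$ and $w\notin G(z)$, then a half of $G(z)$ dominates $w$;*

*(3) if $z\succ w$ and $G(w)\neq G(z)$, then $w$ dominates a half of $G(z)$.*

*Proof.* For each $(\ell,i,s,s')\in\mathbb Z_5\times\{1,\dots,p\}\times\{\pm1\}^2$, take a copy of $G_i$, and say that it lies in *layer* $\ell$. Let $\chi(z)=\pm1$ indicate the half of its copy that contains $z$.

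For distinct copies $\alpha,\beta$ we choose signs $\varepsilon(\alpha,\beta)=-\varepsilon(\beta,\alpha)$. If $\alpha$ lies in layer $\ell$, put
$$\varepsilon(\alpha,(\ell+1,j,s,s'))=s,\qquad \varepsilon(\alpha,(\ell+2,j,s,s'))=s'.$$
This treats each pair of distinct layers once. Within a layer the signs are arbitrary. Initially, let $z\in\alpha$ dominate $w\in\beta$ if and only if $\chi(z)\chi(w)=\varepsilon(\alpha,\beta)$. Thus any two copies are interlocked.

For $z$ of color $j$ in the copy $(\ell,i,s,s')$, let $G(z)$ be the copy $(\ell+1,j,\chi(z),s)$. Initially the half of $G(z)$ dominated by $z$ is $G(z)^+$. Reverse these arcs, for every $z$. This gives (1) and changes only arcs between consecutive layers.

Fix $z$ in layer $\ell$ and $w\notin G(z)$. If no arc between $w$ and $G(z)$ was reversed, then (2) and (3) hold for $w$. Otherwise there are two cases.

Case 1. $G(w)=G(z)$. Then $G(z)\succ w$, so (2) holds and (3) is vacuous.

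Case 2. $w\in G(y)^+$ for some $y\in G(z)$. The reversals only gave $w$ more outneighbors in $G(z)$, so (3) holds. The copy $G(y)$ lies in layer $\ell+2$ and its last coordinate is $\chi(z)$. Hence $z\succ w$, and (2) is vacuous. ∎

The next lemma destroys unwanted retentive sets. The idea is to place a gadget $X_t$ above an unwanted vertex $t$, so that $D(T)$ has arcs from $t$ to $X_t$ and from there to vertices that we want to keep.

**Lemma 10.** *Let $(U,K)$ be a free frame. Assume that every palette of every frame with fewer than $|U|$ vertices has a gadget. Let $(A,L)$ be a split frame, joined to $U$ so that $F=(U\cup A,K\otimes L)$ is a frame and $N^-(u)\cap A\in L$ for all $u\in U$. Let $A\subseteq V_0\subseteq U\cup A$, and suppose that $F_v$ enforces $\Pi_v$ for each $v\in V_0$. Then $F$ enforces that both of the following hold:*

*(1) $N^-_T(v)$ has $\Pi_v$ for all $v\in V_0$;*

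*(2) every retentive set of $T$ meets $V_0$ or contains a tight cycle of $(U,K)$.*

*Proof.* In this proof, "tight" refers to $(U,K)$. Let $U_0$ be the set of vertices $t\in U\setminus V_0$ for which no arc $u\succ t$ is tight. For $t\in U_0$, the link $(U_t,K_t)$ of $(U,K)$ at $t$ is free and has fewer vertices than $U$. By Lemma 7 and the assumption, it has a gadget $(X_t,L_t)$ for some palette.

Take the sets $X_t$ disjoint, each joined to $U_t$ as a gadget. Put $X_t\succ t$ and $N^+_U(t)\succ X_t$. Interlock $A$ and all the $X_t$ in pairs. Let $V=U\cup A\cup\bigcup_tX_t$, and let $K'$ consist of the sets $S\subseteq V$ such that
$$S\cap U\in K,\qquad S\cap A\in L,\qquad S\cap X_t\in L_t\ \text{ for every } t\in S\cap U_0 .$$

We check that $F'=(V,K')$ is a frame. The family $K'$ is closed under taking subsets. Let $S=N^+_V(w)$. The first two conditions hold for $w\in U\cup A$ because $F$ is a frame. They hold for $w\in X_t$ by the definition of $K_t$ and by interlocking. For the third condition, let $w\succ t\in U_0$. If $w\in U_t\cup X_t$, it holds because $(U_t\cup X_t,K_t\otimes L_t)$ is a frame. Otherwise $S\cap X_t$ is a half of $X_t$.

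Note that $F'$ is free and $F'|(U\cup A)=F$. We now examine three kinds of links of $F'$. In each case we restrict the link and apply Lemma 5(2), writing $Y$ for the set of omitted vertices.

Case 1. $v\in V_0$. The restriction of $F'_v$ to its vertices in $U\cup A$ is $F_v$, and $Y=N^-_V(v)\cap\bigcup_t X_t$. Let $S$ belong to the family of $F_v$. For $S\cup\{v\}\cup Y$, only the third condition needs checking. Since $v\notin U_0$, consider $t\in S\cap U_0$. If $v\in A$, then $Y\cap X_t$ is a half of $X_t$. If $v\in U$, then $t\succ v$ gives $v\succ X_t$, so $Y\cap X_t=\emptyset$. Hence $F'_v$ enforces $\Pi_v$.

Case 2. $t\in U_0$. The restriction of $F'_t$ to $U_t\cup X_t$ has the family $K_t\otimes L_t$, so it enforces $X_t\subseteq\tau(T)$. Let $S\in K_t\otimes L_t$. The set $S\cup\{t\}\cup Y$ meets $U$ and $X_t$ as $S\cup\{t\}$ does, and it meets $A$ in $N^-(t)\cap A\in L$. If $s\in S\cap U_0$, then $s\succ t$, so $t\succ X_s$ and the set misses $X_s$. Thus the set lies in $K'$, and $F'_t$ enforces $X_t\subseteq\tau(T)$.

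Case 3. $x\in X_t$, and $U'=U\cap N^-_V(x)$ contains no tight cycle. Choose $a\in A$ with $a\succ x$. We show that $F'_x$ enforces $a\in\tau(T)$.

Since $t\notin U'$, we have $|U'|<|U|$. The set $P_1=N^+(a)\cap U'$ and the remaining singletons form a palette of $(U,K)|U'$. Take a gadget for it, and identify one of its vertices of color 1 with $a$. By (G2) and Lemma 5(1), the frame on $U'\cup\{a\}$ with family $\{S:S\cap U'\in K\}$ enforces $a\in\tau(T)$.

Let $S$ belong to this family, and let $Y=N^-_V(x)\setminus(U'\cup\{a\})$. The set $S\cup\{x\}\cup Y$ meets $U$ in a member of $K$ that avoids $t$. It lies in $\{x\}\cup N^-_V(x)$, so it meets $A$, and each $X_s$ with $s\neq t$, within one half. Hence it belongs to $K'$. This shows both that the frame above is the restriction of $F'_x$ to $U'\cup\{a\}$ and that Lemma 5(2) applies.

Apply Lemma 6 to $F'$ and all these links, and let $T$ have the property that it enforces. Then (1) holds. For (2), let $R$ be a retentive set of $T$ containing no tight cycle. We know that $R$ meets $V$.

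- Suppose $R$ contains some $x\in X_t$. A tight cycle inside $N^-_T(x)$ would lie in $\tau(N^-_T(x))\subseteq R$. So Case 3 applies to $x$, and $R$ meets $A\subseteq V_0$.
- Suppose $R$ contains some $t\in U_0$. Then $X_t\subseteq R$ by Case 2, and the previous item applies.
- Suppose $R\cap V\subseteq U\setminus(V_0\cup U_0)$. Every $t\in R\cap V$ is entered by a tight arc $u\succ t$, and its captain $u$ lies in $R\cap V$. So $R$ contains a tight cycle, a contradiction.

Thus $R$ meets $V_0$. Hence $F'$ enforces (1) and (2), and so does $F$ by Lemma 5(1). ∎

**Lemma 11.** *Every palette $(P_1,\dots,P_p)$ of every frame $(U,K)$ has a gadget $(A,L)$. If $p\ge2$, the gadget can be chosen so that, with $F=(U\cup A,K\otimes L)$,*

*(1) $N^-(u)\cap A\in L$ for all $u\in U$; and*

*(2) for each $z\in A$, the link $F_z$ enforces $\tau(T)=G(z)$ for some set $G(z)\subseteq A$, and the digraph on $A$ with arcs from each $z$ to all of $G(z)$ is strongly connected.*

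*Proof.* We use lexicographic induction on $(|U|,p)$. By Lemma 8 we may assume $p\geq2$. For each $i$, the frame $(U,K)|(U\setminus P_i)$ has no tight cycle and has the palette $(P_j)_{j\neq i}$. By induction this palette has a gadget $(G_i,L_i)$, colored with the colors $j\ne i$.

Apply Lemma 9 to $G_1,\dots,G_p$. In the digraph on $Z$ with arcs from each $z$ to all of $G(z)$, let $A$ be a strong component that no arc leaves. Then $A$ is the union of the copies $G(z)$ with $z\in A$. All colors occur in $A$, since $G(z)$ has every color other than that of $z$. Let $A^+$ and $A^-$ be the unions of the corresponding halves of these copies. Join $A$ to $U$ according to the colors. Write $L(z)$ for the family that $G(z)$ carries as a copy of a gadget, and put
$$L=\{S\subseteq A: S\cap G(z)\in L(z)\text{ for all }z\in S\}.$$

The family $L$ is closed under taking subsets and contains $A^+$ and $A^-$. Next, let $w\in U\cup A$ dominate a vertex $z\in A$ of color $i$. If $w\in U$, then $w\notin P_i$, and $N^+(w)\cap G(z)\in L(z)$ by (G1) for $G_i$. The same holds for $w\in G(z)$ because $(G_i,L_i)$ is a frame, and for all other $w$ by Lemma 9(2). Hence $N^+(w)\cap A\in L$ for every $w\in U\cup A$. So $(A,L)$ is a split frame satisfying (G1).

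If $u\in P_i$, then $N^-(u)\cap A$ is the class of color $i$. It misses $G(z)$ for each of its members $z$, which proves (1).

For (2), let $z\in A$ have color $i$. The restriction of $F_z$ to $(U\setminus P_i)\cup G(z)$ omits $Y=N^-_A(z)\setminus G(z)$. Let $S\subseteq (U\setminus P_i)\cup G(z)$. If $S\cup\{z\}\in K\otimes L$, then $S\in K\otimes L(z)$ by the definition of $L$.

Conversely, let $S\in K\otimes L(z)$ and put $S'=(S\cap A)\cup\{z\}\cup Y$. We claim that $S'\in L$. Take $y\in S'$.

- If $G(y)=G(z)$, then $S'\cap G(y)=S\cap G(z)\in L(y)$.
- Otherwise $y\succ z$, so $z$ dominates a half of $G(y)$ by Lemma 9(3). As $S'\subseteq\{z\}\cup N^-_A(z)$, the set $S'\cap G(y)$ lies in the other half, and so belongs to $L(y)$.

This proves the claim. Thus the restriction of $F_z$ is a copy of the frame in (G2) for $G_i$, and Lemma 5(2) applies. Hence $F_z$ enforces $\tau(T)=G(z)$, which proves (2).

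Finally, $(U,K)$ is free because it has a palette. By the induction hypothesis we may apply Lemma 10 with $V_0=A$. So $F$ enforces that $\tau(N^-_T(z))=G(z)$ for all $z\in A$, and that every retentive set meets $A$ or contains a tight cycle of $(U,K)$. This gives (G2). ∎

We return to schemes. A *scheme of a frame* $(U,K)$ is defined like a scheme of $U$, with two changes. In (S1) we require that terminal chains are not in $K$. In (S3) we replace "contains a terminal chain" by "is not in $K$".

The following observation is immediate from the definitions. If $\mathcal S$ is a scheme of a free frame $F$ and $v\in\mathcal S(\emptyset)$, then $\{Q: vQ\in\mathcal S\}$ is a scheme of $F_v$, and the union of its components is $\mathcal S(v)$.

**Lemma 12.** *If $\mathcal S$ is a scheme of a frame $F=(U,K)$, then $F$ enforces that the minimal retentive sets are exactly the components of $\mathcal S$.*

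*Proof.* We use induction on $|U|$. Let $R=\mathcal S(\emptyset)$, which is nonempty because $\emptyset\in K$. By (S2), all chains of $\mathcal S$ lie in $R$.

Case 1. $\{v\}\notin K$ for some $v\in U$. Then $v$ is the source of every extension, so it suffices to show that $R=\{v\}$. Since $U\setminus\{v\}=N^+_U(v)\in K$, every terminal chain contains $v$. Hence $v\in R$, and $\mathcal S(v)=\emptyset$. Any other $u\in R$ would start a terminal chain, so $v\in\mathcal S(u)$ by (S2). The arc from $u$ to $v$ would then lie on no cycle of $D_\emptyset$, contrary to (S2).

Case 2. $F$ is free. By induction and the observation, $F_v$ enforces $\tau(T)=\mathcal S(v)$ for each $v\in R$. It suffices to show that $F$ enforces the following: $\tau(N^-_T(v))=\mathcal S(v)$ for all $v\in R$, and every retentive set meets $R$. If $R=U$, this is Lemma 6.

Otherwise choose $t\in U\setminus R$. Then $\mathcal S$ is also a scheme of $F|(U\setminus\{t\})$, so this frame enforces $\tau(T)=R$ by induction. Add a set $A$ of two new vertices, each dominating $t$ and no other vertex of $U$. Regard them as the halves of $A$, and let $L$ consist of all subsets of $A$.

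In the frame $(U\cup A,K\otimes L)$, the link at $v\in R$ is $F_v$. The link at either vertex of $A$ enforces $\tau(T)=R$, by Lemma 5(2). By Lemma 11 we may apply Lemma 10 with $V_0=R\cup A$. In the resulting tournaments, $\tau(N^-_T(v))=\mathcal S(v)$ for $v\in R$, and every retentive set meets $R$, meets $A$, or contains a tight cycle of $F$. A retentive set that meets $A$ contains $R$. A tight cycle lies in $R$, by (S3) for the empty chain. So every retentive set meets $R$. Lemma 5(1) transfers the conclusion to $F$. ∎

We can now prove the main result.

**Theorem 1.** *Let $R_1,\dots,R_k$, $k\ge1$, be distinct nonempty subsets of a tournament $U$. The following are equivalent.*

*(1) Some tournament containing $U$ has $R_1,\dots,R_k$ among its minimal $\tau$-retentive sets.*

*(2) $U$ has a scheme whose components are $R_1,\dots,R_k$.*

*(3) Some tournament containing $U$ has exactly $R_1,\dots,R_k$ as its minimal $\tau$-retentive sets.*

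*Proof.* Clearly (3) implies (1), and (1) implies (2) by Lemma 4. Given a scheme as in (2), let $K$ be the family of subsets of $U$ that contain no terminal chain. By (S1), $(U,K)$ is a frame, and the scheme is a scheme of this frame. Lemma 12 gives (3). ∎

**Corollary 1.** *A tournament $H$ is $\tau$-retentive if and only if it has a spanning scheme. In that case it is the only minimal $\tau$-retentive set of some tournament. In particular, it is decidable whether $H$ is $\tau$-retentive.*

The last statement holds because $H$ has finitely many chains.

## 4. Tournaments with Several $\tau$-Retentive Sets

We turn to Yang's second question.

*"Which tournaments, and how many, can be minimal retentive sets of the same tournament?"*

Let $\mathcal S_1$ and $\mathcal S_2$ be spanning schemes of disjoint tournaments $H_1$ and $H_2$. We call them *compatible* if the pairs between $H_1$ and $H_2$ can be oriented so that, for $\{i,j\}=\{1,2\}$, the following hold.

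**(C1)** No vertex of $H_i$ dominates a terminal chain of $\mathcal S_j$.

**(C2)** No vertex of $H_i$ is dominated by a directed cycle of $H_j$ in which the ends of every arc form a terminal chain of $\mathcal S_j$.

**Theorem 2.** *An $(H_1,\dots,H_k)$-$\tau$-retentive tournament exists if and only if disjoint copies of $H_1,\dots,H_k$ have pairwise compatible spanning schemes $\mathcal S_1,\dots,\mathcal S_k$. In particular, its existence is decidable.*

*Proof.* Suppose such a tournament exists. By Lemma 4, $H_1\cup\dots\cup H_k$ has a scheme $\mathcal S$ with components $H_1,\dots,H_k$. By (S2), each chain of $\mathcal S$ lies in one $H_i$, and the chains in $H_i$ form a spanning scheme $\mathcal S_i$ of $H_i$. Condition (C1) follows from (S1). If $v\in H_i$ violated (C2) with a cycle $C\subseteq H_j$, then (S3) would give $C\subseteq\mathcal S(v)\subseteq H_i$, which is impossible.

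Conversely, orient the pairs between any two of the $H_i$ as compatibility allows, and let $\mathcal S=\bigcup_i\mathcal S_i$. By Theorem 1, it suffices to show that $\mathcal S$ is a scheme. Condition (S1) follows from (C1), and (S2) is clear. Condition (S3) is trivial for the empty chain.

Let $Q\in\mathcal S_i$ be nonempty, and let $C$ be a cycle as in (S3). For each $c\in C$, the predecessor of $c$ on $C$ dominates $Q\cup\{c\}$, so this set contains no terminal chain. Hence, for each arc $c\succ c'$ of $C$, a terminal chain inside $Q\cup\{c,c'\}$ contains both $c$ and $c'$. So $C$ and all these terminal chains lie in a single $H_j$. If $j\neq i$, the chains are the pairs $\{c,c'\}$, and any vertex of $Q$ violates (C2). Thus $j=i$, and (S3) for $\mathcal S_i$ gives $C\subseteq\mathcal S(Q)$. ∎

So a scheme that is compatible with a copy of itself yields arbitrarily many minimal retentive sets. For the tournament $B$, no auxiliary vertices are needed.

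**Lemma 13.** *Let $T\supseteq B$, and suppose that every vertex outside $B$ dominates one half of $B$ and is dominated by the other. Then $\tau(N^-_T(b))=\Delta_b$ for all $b\in B$, and $B$ is a minimal retentive set of $T$.*

*Proof.* A vertex of $N^-_T(b)\setminus B$ dominates the half containing $b$. By (B1) and (B2), $\Delta_b$ is therefore a captain cycle of $N^-_T(b)$, and $N^-_T(b)$ has no source.

Two vertices of $\Delta_b$ lie in the half not containing $b$. Their inneighbors in $N^-_T(b)\setminus\Delta_b$ form disjoint subsets of $Y_b$. As $|Y_b|\le3$, one of the two has at most one such inneighbor. By Lemma 2(2), no retentive set of $N^-_T(b)$ is disjoint from $\Delta_b$. Hence $\tau(N^-_T(b))=\Delta_b$, and (B4) completes the proof. ∎

**Theorem 3.** *The largest number of minimal $\tau$-retentive sets in a tournament of size $n$ is at least $\lfloor n/12\rfloor$ and at most $\lceil n/8\rceil$.*

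*Proof.* Interlock $\lfloor n/12\rfloor$ copies of $B$ in pairs. Let each remaining vertex dominate one half of every copy and be dominated by the other half. By Lemma 13, every copy is a minimal retentive set.

Yang [11, Section 4] proved that no tournament has two minimal retentive sets that both have size at most 7. So $k$ minimal retentive sets occupy at least $8(k-1)+1$ vertices. ∎

## 5. Schwartz's Conjecture

A source is the only minimal retentive set of its tournament. We now show that no other minimal retentive set guarantees Schwartz's Conjecture.

**Theorem 4.** *Every nonempty tournament $U$ without a source is contained in a tournament $T$ whose minimal $\tau$-retentive sets are those of $U$ and exactly one more. Moreover, $\tau(N^-_T(u))=\tau(N^-_U(u))$ for all $u\in U$, and every captain arc of $U$ is a captain arc of $T$.*

*Proof.* Let $K$ be the family of sets that are dominated by some vertex of $U$. Then $(U,K)$ is a free frame, and its tight arcs are the captain arcs of $U$. Take any palette of it. Since $U\notin K$, the palette has at least two parts. Let $(A,L)$, $F$ and the sets $G(z)$ be as in Lemma 11.

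Define $\mathcal S$ by $\mathcal S(Q)=\tau(N^-_U(Q))$ for all $Q\in\mathcal S$. This is a scheme of $(U,K)$. Indeed, (S2) holds as in Lemma 4, no vertex of $U$ dominates a terminal chain, and a cycle as in (S3) is a captain cycle of $N^-_U(Q)$. The same argument, started at any $u\in U$, gives a scheme of the link $(U,K)_u$ whose components have union $\tau(N^-_U(u))$. By Lemma 12, this link enforces $\tau(T)=\tau(N^-_U(u))$. By Lemma 11(1) and Lemma 5(2), so does $F_u$.

Apply Lemma 6 to $F$ and all its links. We obtain an extension $T$ in which every retentive set meets $U\cup A$, and
$$\tau(N^-_T(u))=\tau(N^-_U(u))\quad(u\in U),\qquad \tau(N^-_T(z))=G(z)\quad(z\in A).$$
The minimal retentive sets of $T$ are therefore those of $U$, together with $A$. Tight arcs are captain arcs of every extension, which gives the last claim. ∎

Yang [11] made three conjectures:

1. A minimal retentive set of size 3 is the only minimal retentive set.
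2. A captain cycle is the only minimal retentive set.
3. Every captain belongs to $\tau(T)$.

**Corollary 2.** *All three conjectures are false.*

*Proof.* For the first two, apply Theorem 4 to a directed triangle.

The third needs only an idea implicit in the local reversal example of [1]. Add to $B$ two vertices $u\succ v$ with $B^-\succ u\succ B^+$ and $B^+\succ v\succ B^-$. Then $u$ is the captain of $v$. By Lemma 13, $B$ is a minimal retentive set. By Lemma 2(2), no subset of $\{u,v\}$ is retentive. So in this tournament of size 14, the captain $u$ is not selected. ∎

Next we consider the possible sizes of two minimal retentive sets. Sizes 2 and 4 never occur, and a minimal retentive set of size 1 is unique [9, 11].

**Theorem 5.** *For all but finitely many pairs $(x,y)$ of positive integers outside $\{1,2,4\}$, some tournament has exactly two minimal $\tau$-retentive sets, of sizes $x$ and $y$. This includes all pairs with $x,y\ge16$.*

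*Proof.* The only minimal retentive set of a directed triangle is the whole triangle. There is also a tournament of size 6 whose only minimal retentive set is the whole tournament [11, Section 3]. In a tournament without a source, substitute one of these two for a vertex of a minimal retentive set. By Lemma 3, that set grows by 2 or by 5 and the others are unchanged. Repeating this, we can increase its size by 2 or by any integer $d\geq4$.

Two interlocked copies of $B$ give the pair $(12,12)$, and hence all pairs with $x,y\ge16$. Now let $x\le15$ with $x\notin\{1,2,4\}$. Starting from size 3 or 6, we obtain a tournament without a source whose only minimal retentive set has size $x$. Theorem 4 gives a pair $(x,y_0)$, and substitution gives $(x,y)$ for all $y\ge y_0+4$. The case $y\le15$ is symmetric. ∎

Every $\tau$-retentive tournament $H$ of size at most 7 satisfies $\tau(H)=H$ [11]. This equation cannot replace the condition in Corollary 1.

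**Corollary 3.** *There is a $\tau$-retentive tournament $H$ with $\tau(H)\ne H$.*

*Proof.* By Lemma 13, the tournament $B$ has no captain arc, and its only minimal retentive set is $B$. So we may run the proof of Theorem 4 for $U=B$ with the palette of singletons. This gives a tournament $T$ with $\tau(T)=B\cup A$, where each vertex of $A$ dominates exactly one vertex of $B$. Let $J$ be the subtournament $B\cup A$.

Let $b\in B$. Each vertex of $A$ that dominates $b$ is dominated by $N^-_B(b)$, and $|N^-_B(b)|\geq5$. It follows that $B$ is a minimal retentive set of $J$. It also follows that, for each $z\in A$, the eleven vertices of $B$ that dominate $z$ form a retentive set of $N^-_J(z)$. Thus $\tau(N^-_J(z))$ meets $B$ for all $z\in A$, and so $\tau(J)=B$.

Now substitute a copy of $T$ for each vertex of a directed triangle. By Lemma 3, the three copies of $J$ form a minimal retentive set $H$. By Lemma 3 again, $\tau(H)$ consists only of the three copies of $B$. ∎

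## 6. Conclusion

Our contributions are as follows. (1) Schemes characterize the $\tau$-retentive tournaments and the tuples of tournaments that occur together as minimal retentive sets. (2) The largest number of minimal retentive sets grows linearly with the size of the tournament. (3) A Condorcet winner is the only minimal retentive set that excludes all others, and Yang's three conjectures fail. (4) The possible pairs of sizes are determined up to finitely many cases.

Three quantitative problems remain open.

First, our constructions are large. For the directed triangle, the second minimal retentive set in Theorem 4 has at most $12\cdot40\cdot60=28800$ vertices, and the whole tournament is much larger. Yang's lower bound for that set is 13. What is the true minimum, and which pairs are the exceptions in Theorem 5?

Second, a scheme may have exponentially many chains, so Corollary 1 does not give an efficient algorithm. What is the complexity of recognizing $\tau$-retentive tournaments?

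Third, is $1/12$ the correct constant in Theorem 3?
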